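# A Short Proof That the Dynamic Cost-Per-Action Mechanism Is Asymptotically Truthful

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nazerzadeh, Saberi and Vohra gave a condition on a learning algorithm under which their cost-per-action mechanism is asymptotically individually rational and incentive compatible. We give a short proof of this theorem. The original proof couples a truthful run with a deviating run and classifies periods by the runs in which the agent wins. We compare each run with one number that no report affects. A single two-sided bound then gives both properties, and one of its steps also gives efficiency.

We use the accuracy assumption on the learning algorithm as the original proof does, and we make that use explicit. Two examples show that a weaker, word-for-word reading would make the theorem false.

**Keywords:** Mechanism Design, Cost-Per-Action, Second-Price Auctions

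## 1. INTRODUCTION

A publisher can count impressions and clicks, but usually cannot see whether a visitor goes on to buy. Charging per action therefore means relying on the advertiser's own account of what the ad earned. Can she profit by giving a false account?

Nazerzadeh, Saberi and Vohra [4] showed that in the long run she can gain very little. Their mechanism learns values from reports and charges an estimated second price. Their main result, Theorem 1 of [4], says that truthful reporting is asymptotically a best response when the learning error is small compared with the value of the items given away for exploration.

We prove this by Vickrey's argument [7]. A buyer with value $\mu$ who faces a price $\gamma$ earns at most $(\mu-\gamma)^+=\max\{\mu-\gamma,0\}$, and an efficient allocation gives her exactly that. In the mechanism of [4], every price charged lies between two estimates of the best competing value, whatever the winner reported. So no strategy earns much more than the Vickrey surplus. Truthful reports give a nearly efficient allocation, so they earn nearly all of it.

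The proof is in Section 3.1. Sections 4 and 5 check its hypotheses in the two environments of [4], and the appendix contains the counterexamples. The proof depends on none of these later parts.

### 1.1 Model

One item is allocated in each period. Its recipient learns her utility only after receiving it, and then sends a report, which may be false. Utilities can drift over time, and the seller does not know their law. In advertising, the agents are advertisers and the items are impressions.

### 1.2 Related Work

The mechanism and Theorems 1 and 3 are from [4]. The proof there first bounds the truthful profit from below. It then couples two runs, treats separately the periods won in both, only when deviating, and only when truthful, and finally converts back to the prices of the truthful run. We need none of these steps. We keep three observations from [4]: a winner's estimate is at least those of her rivals, only her last exploitation item is unpaid, and a wrong allocation loses at most twice the estimation error. There is also a journal version [5], whose proof we have not been able to consult.

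The closest later result is that of Robertson and Koyejo [6], for bounded utilities and prices that are never revised. Their proof also compares two runs in three cases. They point out that an agent's exploitation samples depend on the behavior of the others, and for this reason they measure the error on exploration samples. Our first counterexample shows that this concern matters.

Comparison with an ideal auction is a standard idea. Kandasamy et al. [2] measure an agent's regret against her VCG utility when values are fixed. Leon and Etesami [3] bound truthful and untruthful payoffs separately in a Markov model. Both papers study other mechanisms. Our contribution is to show that such a comparison handles the revised prices and general utility processes of [4] in a few lines.

## 2. DEFINITIONS AND NOTATION

The number of agents, $n\ge2$, is fixed. Agent $i$ has utility $u_{it}\ge0$ for item $t$, and

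$$\mu_{it}=E[u_{it}\mid u_{i1},\dots,u_{i,t-1}].$$

The utility processes are independent of one another and of all coins used by the mechanism or the agents. Utilities and their estimates are integrable. Sums and maxima over $t$ run from $1$ to $T$ unless indicated otherwise.

Let $x_{it}$ indicate that $i$ receives item $t$, and let $p_{it}$ be her payment in that period. She is *truthful* if she reports $u_{it}$ whenever $x_{it}=1$. A general strategy may be randomized and may depend on $T$ and on everything she has observed. Under any strategies, $x_{it}$ is determined by coins and by utilities from before time $t$. Hence

$$E[x_{it}u_{it}]=E[x_{it}\mu_{it}].\tag{1}$$

Suppose that all agents other than $i$ are truthful. Let $U_i(T)$ be her expected profit $E\sum_t(x_{it}u_{it}-p_{it})$ when she is truthful too, and let $\widetilde U_i(T)$ be its supremum over all her strategies. Let $W(T)=E\sum_t\sum_jx_{jt}\mu_{jt}$ be the welfare when everyone is truthful, and let $W^*(T)=E\sum_t\max_j\mu_{jt}$. The goals are those of [4].

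**Individual Rationality:** The mechanism is *asymptotically ex-ante individually rational* if $\liminf_{T\to\infty}U_i(T)\ge0$ for every $i$.

**Incentive Compatibility:** It is *asymptotically incentive compatible* if $\widetilde U_i(T)-U_i(T)=o(U_i(T))$ for every $i$.

**Efficiency:** It is *asymptotically ex-ante efficient* if $W^*(T)-W(T)=o(W(T))$.

## 3. THE MECHANISM

A learning algorithm turns the reports made by agent $j$ before time $s$ into an estimate $\widehat\mu_{jt}(s)$ of $\mu_{jt}$. For the agent $i$ under consideration, write

$$\gamma_t=\max_{j\ne i}\mu_{jt},\qquad \widehat\gamma_t(s)=\max_{j\ne i}\widehat\mu_{jt}(s).$$

Let $z_t$ indicate that $t$ is an exploitation period, and put $y_t=z_tx_{it}$. Figure 1 describes the mechanism for an exploration rate $\eta:\mathbb N\to[0,1]$.

> In each period $s=1,2,\dots$
>
> - With probability $\eta(s)$, *explore*: a uniformly random agent gets the item at no charge.
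> - Otherwise *exploit*: an agent $i$ with the largest $\widehat\mu_{is}(s)$ gets the item, with ties broken at random. Her total payment to date is reset to $\sum_{t<s}y_t\min\{\widehat\gamma_t(s),\widehat\mu_{it}(t)\}$.
> - The recipient then makes her report. Nobody else pays.

**Figure 1: The mechanism $\mathcal M$ of [4].**

Let $l$ be the last $t\le T$ with $y_t=1$, or $0$ if there is none. By time $T$, agent $i$ has paid $\sum_ty_tq_t$, where

$$q_t=\begin{cases}\min\{\widehat\gamma_t(\tau),\widehat\mu_{it}(t)\},&t<l,\\ 0,&t\ge l.\end{cases}\tag{2}$$

We call $\tau$ the *billing time*. Figure 1 gives $\tau=l$, whereas the analysis in [4] evaluates prices at $\tau=T$. Our proof is the same for either choice.

As in [4], let $\Delta_t=\max_j|\widehat\mu_{jt}(t)-\mu_{jt}|$ in the run where everyone is truthful. The standing assumption of [4] is that, for a truthful agent $j$, the expected error of $\widehat\mu_{jt}(s)$ does not increase with $s$. It is used there to bound the error at times $s\ge t$ by $E[\Delta_t]$, including in runs where another agent deviates; see inequalities (6) and (7) of [4]. We adopt it in that form.

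**Accuracy assumption.** If all agents other than $i$ are truthful, then for every strategy of $i$, every $j\ne i$ and all $t\le T$,

$$E\,|\widehat\mu_{jt}(s)-\mu_{jt}|\le E[\Delta_t]\qquad\text{for } s=t \text{ and for } s=\max\{t,\tau\}.\tag{A}$$

Remark 1 compares (A) with the wording of [4].

### 3.1 Sufficient Conditions

**Theorem 1.** *Suppose that the learning algorithm satisfies the accuracy assumption and that, for every $i$,*

$$E\Big[\max_t\mu_{it}+\sum_t\Delta_t\Big]=o\Big(E\sum_t\eta(t)\mu_{it}\Big).\tag{C1}$$

*Then $\mathcal M$ is asymptotically ex-ante individually rational and asymptotically incentive compatible.*

The plan is to show that $U_i(T)$ and $\widetilde U_i(T)$ are close to the same number. Fix $i$ and $T$, and put

$$F=\frac1nE\sum_t\eta(t)\mu_{it},\qquad V=F+E\sum_tz_t(\mu_{it}-\gamma_t)^+,\qquad D=E\sum_t\Delta_t.$$

Here $F$ is the value of the agent's exploration items. The number $V$ is what she would earn if each exploitation period were a second-price auction at the true expected values.

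**Lemma 2.** *Under (A),*

$$V-2nD\;\le\;U_i(T)\;\le\;\widetilde U_i(T)\;\le\;V+2nD+E\max_t\mu_{it}.$$

**Proof.** Let $i$ use any strategy. By (1) and (2), her expected profit is

$$F+E\sum_ty_t(\mu_{it}-q_t).\tag{3}$$

Put $e_t=|\widehat\gamma_t(t)-\gamma_t|+|\widehat\gamma_t(\max\{t,\tau\})-\gamma_t|$. The error in a maximum is at most the sum of the errors in its entries, so (A) gives $E[e_t]\le2(n-1)E[\Delta_t]$.

If $y_t=1$ and $t\ne l$, then $t<l\le\tau$ and $\widehat\mu_{it}(t)\ge\widehat\gamma_t(t)$. Therefore $\min\{\widehat\gamma_t(\tau),\widehat\gamma_t(t)\}\le q_t\le\widehat\gamma_t(\tau)$, and so

$$|q_t-\gamma_t|\le e_t.\tag{4}$$

*Upper bound.* By (4), each term of the sum in (3) with $t\ne l$ is at most $z_t(\mu_{it}-\gamma_t)^++e_t$. The term with $t=l$ is at most $\max_t\mu_{it}$. Summing and taking expectations gives the upper bound.

*Lower bound.* Now let $i$ be truthful. The winner $w$ of an exploitation period has the largest estimate, so

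$$\mu_{wt}\ge\max_j\mu_{jt}-2\Delta_t.\tag{5}$$

In such a period,

$$y_t(\mu_{it}-\gamma_t)\;\ge\;\mu_{wt}-\gamma_t\;\ge\;(\mu_{it}-\gamma_t)^+-2\Delta_t.$$

The first inequality holds because either $w=i$, or $y_t=0$ and $\mu_{wt}\le\gamma_t$. The second is (5) with $\gamma_t$ subtracted from both sides.

Whenever $y_t=1$ we have $q_t\le\gamma_t+e_t$, by (4) or because $q_l=0$. So each term of the sum in (3) is at least $z_t(\mu_{it}-\gamma_t)^+-2\Delta_t-e_t$. Summing and taking expectations gives the lower bound. ∎

**Proof of Theorem 1.** Since $V\ge F\ge0$, condition (C1) makes both $D$ and $E\max_t\mu_{it}$ of order $o(V)$. By Lemma 2, both $U_i(T)$ and $\widetilde U_i(T)$ are $(1+o(1))V$. Hence $U_i(T)\ge0$ for large $T$, and $\widetilde U_i(T)-U_i(T)=o(U_i(T))$. ∎

Inequality (5) also gives the efficiency theorem, by essentially the argument of [4].

**Theorem 3.** *If (C1) holds and*

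$$E\sum_t\eta(t)\max_j\mu_{jt}=o(W^*(T)),\tag{C2}$$

*then $\mathcal M$ is asymptotically ex-ante efficient.*

**Proof.** An exploration period loses at most $\max_j\mu_{jt}$. By (5), an exploitation period loses at most $2\Delta_t$. Thus

$$0\le W^*(T)-W(T)\le E\sum_t\eta(t)\max_j\mu_{jt}+2D.$$

Both terms on the right are $o(W^*(T))$, by (C2) and (C1) respectively. So $W(T)=(1-o(1))W^*(T)$, which gives the claim. ∎

**Remark 1 (the role of (A)).**

- Only incentive compatibility needs (A). Theorem 3 does not use it. For individual rationality, note that in the truthful run $q_t\le\mu_{it}+\Delta_t$. Then (3) gives $U_i(T)\ge F-D$, which is eventually nonnegative by (C1).
- In a deviating run we use only the lower bound on $q_t$, and hence only bounds on $E(\gamma_t-\widehat\gamma_t(s))^+$. For $\tau=T$, these are exactly the quantities bounded in (6) and (7) of [4].
- For $\tau=T$, monotonicity of the expected error implies (A) in the truthful run. It implies (A) in every run if the estimates use only exploration reports, since $i$ then cannot affect her rivals' estimates.
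- In general, monotonicity at deterministic times does not imply (A). The appendix shows that, with this weaker reading alone, (C1) does not imply incentive compatibility.

**Remark 2.** The proofs use $E[\Delta_t]$ only as an upper bound on errors. They remain valid if it is replaced, in (A), (C1) and $D$, by any number $\delta_t\ge E[\Delta_t]$. In particular, if

$$E\sup_{s\ge t}|\widehat\mu_{jt}(s)-\mu_{jt}|\le\delta_t/n\tag{6}$$

for every truthful $j$, whatever the others do, then $\delta_t$ serves for either billing time.

## 4. INDEPENDENT AND IDENTICALLY DISTRIBUTED UTILITIES

In this section and the next we verify (6) for the two learning algorithms of [4]. We use Doob's inequality [1]: a square-integrable martingale $M$, in discrete time or with continuous paths, with final value $X$ satisfies $E\sup|M|\le2\sqrt{E[X^2]}$.

Suppose that each agent $j$ has i.i.d. utilities in $[0,1]$ with mean $\mu_j>0$. Let $\widehat\mu_{jt}(s)$ be the average of her reports before time $s$, or $0$ if there are none. Let $\eta(t)=\min\{1,nt^{-\epsilon}\ln^{1+\epsilon}t\}$.

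**Corollary 4.** *For $0<\epsilon\le1/3$, this mechanism has all three properties of Section 2.*

**Proof.** Item $t$ is allocated independently of $u_{jt}$, given the past. So the successive reports of a truthful agent $j$ are i.i.d., whatever the others do. Their running averages $A_m$ form a martingale when read backwards [1]. Hence $E\sup_{m\ge k}|A_m-\mu_j|\le k^{-1/2}$.

The number of her exploration items before time $t$ has mean $h=\frac1n\sum_{k<t}\eta(k)=\Omega(t^{1-\epsilon})$ and variance at most $h$. By Chebyshev's inequality, it is below $h/2$ with probability at most $4/h$. Errors never exceed $1$, so for $t\ge3$ the left side of (6) is at most $\sqrt{2/h}+4/h$. Thus (6) holds with $\delta_t=O(t^{-(1-\epsilon)/2})$.

The left side of (C1) is then $O(T^{(1+\epsilon)/2})$, while the expectation on its right is $\Theta(T^{1-\epsilon}\ln^{1+\epsilon}T)$. So (C1) holds for $\epsilon\le1/3$. Condition (C2) holds because $\eta(t)\to0$ and $W^*(T)\to\infty$. ∎

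## 5. BROWNIAN MOTION

Now let $\mu_{jt}=\sigma_j|B_j(t)|$, where $\sigma_j>0$ and the $B_j$ are independent standard Brownian motions. As in [4], a truthful agent here reports $\mu_{jt}$ itself. This does not affect Section 3.1, which uses truthfulness only through the estimation errors.

For $s\ge t$, let $\widehat\mu_{jt}(s)$ be her latest report from a period at most $\min\{t,s-1\}$, or $0$ if there is none. Let $\eta(t)=\min\{1,nt^{-\epsilon}\ln^{2+2\epsilon}t\}$.

**Corollary 5.** *For $0<\epsilon\le1/3$, this mechanism has all three properties of Section 2.*

**Proof.** Let $\kappa$ be the last period before $t$ in which a truthful agent $j$ received an exploration item, or $0$ if there is none. It is independent of $B_j$. Each period in $[3,t)$ independently gives her such an item with probability at least $t^{-\epsilon}/n$, so $E[t-\kappa]\le nt^\epsilon+2$.

Whatever the others do, for all $s\ge t$,

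$$|\widehat\mu_{jt}(s)-\mu_{jt}|\le\sigma_j\max_{\kappa\le k\le t}|B_j(t)-B_j(k)|.$$

Condition on $\kappa$ and apply Doob's inequality to the Brownian motion run backwards from $t$. By Jensen's inequality, the right side has expectation at most $2\sigma_j\sqrt{E[t-\kappa]}$. Thus (6) holds with $\delta_t=O(t^{\epsilon/2})$.

Doob's inequality also gives $E\max_t\mu_{it}=O(\sqrt T)$, so the left side of (C1) is $O(T^{1+\epsilon/2})$. Since $E[\mu_{it}]=\Theta(\sqrt t)$, the expectation on its right is $\Theta(T^{3/2-\epsilon}\ln^{2+2\epsilon}T)$. So (C1) holds for $\epsilon\le1/3$, and (C2) holds as before. ∎

## 6. DISCUSSION AND OPEN PROBLEMS

**A weaker condition.** The proof of Theorem 1 needs only that the left side of (C1) be $o(V)$. An agent with a large Vickrey surplus therefore does not need free items to cover her losses from estimation error.

**Other prices.** The price of a charged item enters Lemma 2 only through (4). Theorem 1 thus holds for any price between $\widehat\gamma_t(t)$ and $\widehat\gamma_t(\tau)$, including the unrevised price $\widehat\gamma_t(t)$ used in [6].

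**Other learning algorithms.** Condition (6) is convenient but asks for more than (A). It would be useful to know which other algorithms that learn from exploitation reports satisfy (A).

## APPENDIX

In both examples below, (C1) holds and the expected error of $\widehat\mu_{jt}(s)$ is nonincreasing in $s$ for each truthful $j$. Nevertheless, incentive compatibility fails.

There are two agents, with $u_{1t}=1$ and $u_{2t}=2$ for all $t$. Let $\eta(1)=\eta(2)=0$ and $\eta(t)=t^{-1/3}$ for $t\ge3$. The expectation on the right of (C1) is then $\Theta(T^{2/3})$. Every estimate for agent 1 is her latest report, or $1$ before her first report, so it is exact when she is truthful.

### A. ACCURACY MUST SURVIVE A DEVIATION

Set $\widehat\mu_{2t}(s)=2$ if $t=2$, or if $s>2$ and agent 2 received item 2. Otherwise set it to $0$. The error is nonincreasing in $s$ on every path.

If both agents are truthful, agent 2 wins item 2 and every later exploitation item. So $\Delta_t=0$ for $t\ge2$, condition (C1) holds, and $U_1(T)=O(T^{2/3})$.

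Suppose instead that agent 1, who wins item 1, always reports $3$. She then wins every exploitation item. For either billing time, she pays at most $2$ for item 2 and nothing for the others. Her expected profit is $T-O(T^{2/3})$.

### B. ACCURACY MUST HOLD AT THE BILLING TIME

Take $\tau=l$, as in Figure 1. The algorithm independently declares each time $s$ *blank* with probability $s^{-1/2}$. For all $t$, it sets $\widehat\mu_{2t}(s)=0$ if $s$ is blank and $\widehat\mu_{2t}(s)=2$ otherwise.

The expected error is $2s^{-1/2}$ under all strategies. So the inequality in (A) holds at every deterministic $s\ge t$. Also $D=O(\sqrt T)$, which gives (C1). A truthful agent 1 wins exploitation items only at blank times, so $U_1(T)=O(T^{2/3})$.

Time 1 is blank, so agent 1 wins item 1. With positive reports, each later exploitation win resets her total payment to zero if the time is blank, and to a positive amount otherwise. Let her report $3$ until she sees a reset to zero at some time $s\ge T/2$, and let her report truthfully from that period on.

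She wins every exploitation item up to that time. Afterwards she wins exploitation items only at blank times, so her total payment stays zero. With probability $1-o(1)$, some exploitation period in $[T/2,T]$ is blank, and her profit is never below $-T$. Her expected profit is therefore at least $T/2-o(T)$.
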